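# Solution Sets That Are Augmented Weak Sharp for Every Feasible Sequence: A Classification for Lipschitz Variational Inequalities on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Augmented weak sharpness is a property of the solution set of a variational inequality problem relative to one feasible sequence. We ask which sets have it relative to all feasible sequences. For Lipschitz mappings on compact convex sets, we prove that the answer, up to smooth embedding, is exactly the compact contractible sets of positive reach. Each of them already occurs for the mapping $F(x)=-x$. The main step is geometric: a neighborhood of any compact contractible set of positive reach in $\mathbb R^m$ embeds isometrically in dimension $O(m^3)$ so that the distance to the image of the set has no critical point. As an application, Mazur's four-manifold occurs as such a solution set, although no smooth copy of it is weakly sharp for any mapping on a closed convex set.

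**Keywords:** variational inequality problem; augmented weak sharpness; finite convergence; positive reach; distance function; isometric embedding

## 1. Introduction

Let $S\subset\mathbb R^n$ be closed and convex, and let $F:S\to\mathbb R^n$. The problem $VIP(F,S)$ asks for a point $\bar x\in S$ with
$$\langle F(\bar x),y-\bar x\rangle\ge0,\quad\forall y\in S.$$
Its solution set $\bar S$ is assumed to be nonempty and compact.

Burke and Ferris [1] related weak sharp minima to the finite convergence of algorithms. Marcotte and Zhu [2], Xiu and Zhang [3], and Al-Homidan, Ansari and Nguyen [4] developed the corresponding theory for variational inequalities. Zhao, Wang and Zhang [5] introduced augmented weak sharpness of $\bar S$ relative to a sequence $\{x^k\}\subset S$. Under this hypothesis, they showed that $x^k\in\bar S$ for all large $k$ if and only if $P_{T_S(x^k)}(-F(x^k))\to0$.

The hypothesis becomes independent of the algorithm when it holds for every feasible sequence. Theorem 1 in [5] gives this for weakly sharp monotone problems, whose solution sets are convex. The nonconvex example in [5] has the property only for a restricted class of sequences. It is therefore natural to ask: *which sets can be augmented weak sharp relative to every feasible sequence?*

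We answer this question when $S$ is compact and $F$ is Lipschitz. Up to smooth embedding, these sets are exactly the compact contractible sets of positive reach (Theorem 5). We also show that augmented weak sharpness allows smooth manifolds that weak sharpness excludes for topological reasons (Corollary 2).

The closest classification that we know is due to Boumal, Criscitiello and Rebjock [6]. They show that the minimizer sets of smooth, globally Polyak–Łojasiewicz functions on Euclidean spaces are, up to diffeomorphism, the contractible manifolds without boundary. The compact ones are points. Our problem has an additional obstruction that no choice of $F$ can remove: the Euclidean distance to $\bar S$ must have no critical point outside $\bar S$.

Critical points of distance functions are classical [7], and the infimum of the critical values is the weak feature size of Chazal and Lieutier [8]. Their stability is studied in [9], their relation to approximate convexity in [10], and their structure for generic submanifolds in [11]. It follows from the isotopy lemma [7] that a compact set of positive reach without critical points is contractible. We prove the converse up to isometric embedding (Theorem 4), and we know of no earlier result of this kind. The proof uses the $h$-cobordism theorem [12] and Nash's constructions [13,14]. Its new ingredient is a way to remove an interval factor from a set without creating critical points.

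Section 2 proves the necessary conditions and reduces the converse to geometry. Section 3 constructs the embeddings. Section 4 gives the classification and its consequences.

We now fix notation. The closed unit ball is $B$, or $B^k$ in $\mathbb R^k$. For a nonempty closed set $Z$, the distance function is $d_Z$ and the set of nearest points to $x$ is $P_Z(x)$. The tangent cone is $T_Z(z)$, and its polar is the regular normal cone $\hat N_Z(z)$. If $z\in P_Z(x)$, then $x-z\in\hat N_Z(z)$.

Let $Z$ be compact. A point $x\notin Z$ is a *critical point* of $Z$ if $x\in\operatorname{conv}P_Z(x)$, and $d_Z(x)$ is then a *critical value*. We call $Z$ *noncritical* if it has no critical point. Appending zero coordinates does not affect this property.

Smooth means $C^\infty$. A *smooth copy* of a compact set $A\subset\mathbb R^m$ is a set $f(A)$, where $f$ is a smooth embedding of a neighborhood of $A$ into some $\mathbb R^N$. Write $e$ for the Euclidean metric tensor. The embedding and the copy are *isometric* if $f^*e=e$, that is, if $f$ preserves lengths of curves.

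The set $Z$ has *reach at least* $R$ if $P_Z$ is single-valued on $\{d_Z<R\}$. By Theorem 4.18 in [15], this is equivalent to
$$\operatorname{dist}(z'-z,T_Z(z))\le\frac{\|z'-z\|^2}{2R},\quad\forall z,z'\in Z.\tag{1}$$
By (1) and Taylor's formula, a smooth copy of $A$ has positive reach if and only if $A$ does. Compact smooth submanifolds with boundary have positive reach, and products with compact convex sets preserve positive reach.

We also use Theorem 4.8 in [15]. If $Z$ has reach at least $R$, then $P_Z$ is locally Lipschitz on $\{d_Z<R\}$. For $0<d_Z(x)<R$, one has $\nabla d_Z(x)=(x-P_Z(x))/d_Z(x)$, and $P_Z$ is constant on the ray from $P_Z(x)$ through $x$, at distances less than $R$.

## 2. Augmented Weak Sharpness Relative to All Feasible Sequences

We begin with the definition from [5].

**Definition 1.** *The set $\bar S$ is augmented weak sharp relative to $\{x^k\}\subset S$ if either $K=\{k\mid x^k\notin\bar S\}$ is finite, or there are $H:\bar S\to2^{\mathbb R^n}$ and $\alpha>0$ such that:*

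(a) *$\alpha B\subset H(z)+[T_S(z)\cap\hat N_{\bar S}(z)]^\circ$ for all $z\in\bar S$;*

(b) *for all choices of $z^k\in P_{\bar S}(x^k)$ and $v^k\in H(z^k)$,*
$$\limsup_{k\in K,\,k\to\infty}\frac{\langle F(x^k)-v^k,x^k-z^k\rangle}{\|x^k-z^k\|}\ge0.$$

**Definition 2.** *The set $\bar S$ is globally augmented weak sharp if it is augmented weak sharp relative to every sequence in $S$.*

The mapping $H$ can be eliminated from Definition 2. The computation comes from the proof of Theorem 4 in [5]. For convex solution sets, inequalities of the following type are studied in [4].

**Theorem 1.** *The set $\bar S$ is globally augmented weak sharp if and only if there is $\alpha>0$ such that*
$$\langle F(x),x-z\rangle\ge\alpha\|x-z\|,\quad\forall x\in S,\ \forall z\in P_{\bar S}(x).\tag{2}$$
*In that case $\bar S$ is noncritical.*

**Proof of Theorem 1.** If (2) holds, then $H\equiv\alpha B$ satisfies (a) and (b) for every sequence.

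If (2) fails for every $\alpha$, choose $x^k\in S\setminus\bar S$ and $z^k\in P_{\bar S}(x^k)$ such that $g^k=(x^k-z^k)/\|x^k-z^k\|$ satisfies $\langle F(x^k),g^k\rangle\le1/k$. We have $g^k\in T_S(z^k)\cap\hat N_{\bar S}(z^k)$. If $H$ and $\alpha$ satisfy (a), decomposing $\alpha g^k$ gives $v^k\in H(z^k)$ with $\langle v^k,g^k\rangle\ge\alpha$. Hence (b) fails.

Finally, let $x=\sum\lambda_iz_i$ be a convex combination of points of $P_{\bar S}(x)$. Then $x\in S$, and (2) gives $0=\sum\lambda_i\langle F(x),x-z_i\rangle\ge\alpha d_{\bar S}(x)$. Thus $x\in\bar S$. □

**Theorem 2.** *Suppose that $S$ is compact, $F$ is $L$-Lipschitz with $L>0$, and (2) holds. Then $\bar S$ has reach at least $\alpha/(2L)$ and is contractible.*

**Proof of Theorem 2.** Let $z,z'\in\bar S$, put $x_t=z+t(z'-z)$, and choose $z_t\in P_{\bar S}(x_t)$. Since $\|z_t-z\|\le2t\|z'-z\|$, the quotients $(z_t-z)/t$ converge to some $v\in T_{\bar S}(z)$ along a sequence $t\downarrow0$. Divide (2) at $x_t$ by $t$ and pass to the limit. Using $\langle F(z),v\rangle\ge0$ and $\langle F(z'),z-z'\rangle\ge0$, we get
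$$\alpha\|z'-z-v\|\le\langle F(z),z'-z-v\rangle\le\langle F(z)-F(z'),z'-z\rangle\le L\|z'-z\|^2.$$
The reach bound follows from (1).

Choose $\Lambda\ge\max\{\alpha,\max_S\|F\|\}$ and $\tau>0$ with $d_0:=\tau\Lambda^2/\alpha<\alpha/(2L)$. The continuous map $G(x)=P_S(x-\tau F(x))$ fixes $\bar S$ pointwise. With $d=d_{\bar S}(x)$, nonexpansiveness of $P_S$ and (2) give
$$d_{\bar S}(G(x))^2\le d^2-2\tau\alpha d+\tau^2\Lambda^2.$$
The right side is at most $d^2-\tau^2\Lambda^2$ if $d\ge d_0$, and at most $d_0^2$ if $d\le d_0$. So some iterate $G^k$ maps $S$ into $\{d_{\bar S}\le d_0\}$. Then $P_{\bar S}\circ G^k$ retracts the convex set $S$ onto $\bar S$, which is therefore contractible. □

For the converse we need two standard consequences of positive reach.

**Lemma 1.** *Let the compact set $Z$ have reach at least $R$.*

(i) *Let $x=\sum\lambda_iz_i$ be a convex combination of points of $Z$. Put $V=\sum\lambda_i\|z_i-x\|^2$ and $d=d_Z(x)$. Then*
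$$2Rd\le V+d^2,\qquad d\le V/R.\tag{3}$$

(ii) *The intersection of $Z$ with an open ball of radius $r\le R/2$ is connected or empty.*

**Proof of Lemma 1.** (i) Take $z\in P_Z(x)$. By (1),
$$d^2=\sum\lambda_i\langle x-z,z_i-z\rangle\le\frac d{2R}\sum\lambda_i\|z_i-z\|^2=\frac d{2R}(V+d^2).$$
Together with $d^2\le V$, this gives (3).

(ii) Let $b$ be the center, and let $x$ be a convex combination of two points of the intersection. Then $\|x-b\|^2<r^2-V$ and $d\le\sqrt V<r$. By (3),
$$\|P_Z(x)-b\|^2<r^2-V+2rd+d^2\le r^2-2d(R-r-d)\le r^2.$$
So the projection of the segment joins the two points within the ball. □

**Theorem 3.** *Let $Z$ be a noncritical compact set of positive reach on a sphere centered at the origin. Let $S=\operatorname{conv}Z$ and $F(x)=-x$. Then $\bar S=Z$, and $\bar S$ is globally augmented weak sharp.*

**Proof of Theorem 3.** Let $\varrho$ be the radius of the sphere, and let $Z$ have reach at least $R$. The set $P_Z(x)$ consists of the maximizers of $\langle x,\cdot\rangle$ on $Z$, so $\operatorname{conv}P_Z(x)$ consists of its maximizers on $S$. For $x\in S$ and $z\in P_Z(x)$,
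$$q(x):=\max_{y\in S}\langle x,y-x\rangle=\langle F(x),x-z\rangle.$$
The function $q$ is continuous and nonnegative, and its zeros are the solutions. Also, $q(x)=0$ exactly when $x\in\operatorname{conv}P_Z(x)$, that is, when $x\in Z$. Thus $\bar S=Z$.

In the notation of Lemma 1, $V=\varrho^2-\|x\|^2$, and hence
$$q(x)=\tfrac12(V-d^2)\ge d(R-d).$$
So $q\ge Rd/2$ when $d\le R/2$. On the compact set $\{x\in S\mid d_Z(x)\ge R/2\}$, the function $q/d_Z$ is continuous and positive. This proves (2). □

**Example 1.** Let $Z=\{(\cos t,\sin t)\mid|t|\le\theta\}$ with $0<\theta<\pi$. If $\theta<\pi/2$, each point of $\operatorname{conv}Z$ has a unique nearest point in $Z$, and Theorem 3 gives a nonconvex, globally augmented weak sharp solution set. If $\theta\ge\pi/2$, the origin is critical, and Theorem 1 excludes $Z$ for every $F$ and $S$. The choice of embedding therefore matters even for an arc.

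## 3. Embeddings without Critical Points

This section proves the following result.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Every compact contractible set $A\subset\mathbb R^m$ of positive reach has a noncritical isometric copy on a sphere centered at the origin of $\mathbb R^N$, for some $N\le C_0m^3$.*

We say that a compact set *unfolds in* $\mathbb R^N$ if it has positive reach and has a noncritical smooth copy in $\mathbb R^N$. We first show that an unfolding can be made isometric. We then unfold a tube around $A$, pass to the product of $A$ with a ball, and remove the ball one dimension at a time.

The first lemma is a form of critical point stability; compare [9,10].

**Lemma 2.** *Let $Z\subset\mathbb R^N$ be noncritical with positive reach. Let $Z_\delta\subset\mathbb R^N$ be compact sets whose Hausdorff distances $\varepsilon_\delta$ from $Z$ tend to zero as $\delta\downarrow0$. For small $\delta$, every critical value of $Z_\delta$ is at most $5\varepsilon_\delta$.*

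**Proof of Lemma 2.** Each critical point of $Z_\delta$ is a convex combination of $N+1$ of its nearest points. If critical values stayed away from zero along a sequence $\delta\downarrow0$, a limit of these configurations would give a critical point of $Z$. So the critical values tend to zero uniformly.

Let $Z$ have reach at least $R$, and let $x$ be a critical point of $Z_\delta$ with value $r$. Move its nearest points by at most $\varepsilon_\delta$ into $Z$ and apply (3). This gives
$$r\le2\varepsilon_\delta+(r+\varepsilon_\delta)^2/R.$$
Once $r+\varepsilon_\delta\le R/2$, it follows that $r\le5\varepsilon_\delta$. □

In the next two lemmas, $A\subset\mathbb R^m$ is compact with positive reach, and $W$ is a closed ball containing $A$ in its interior.

**Lemma 3.** *Let $f:W\to\mathbb R^N$ be a smooth embedding with $f^*e\ge c^2e$, where $c>0$, and with $f(A)$ noncritical. Let the smooth maps $w_\delta:W\to\mathbb R^N$ tend to zero uniformly and satisfy $\|dw_\delta\|\le c/16$. For small $\delta$, the map $f+w_\delta$ is an embedding and $(f+w_\delta)(A)$ is noncritical.*

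**Proof of Lemma 3.** For sufficiently close $p,p'$, we have $\|f(p)-f(p')\|\ge\frac c2\|p-p'\|$. For the remaining pairs, $\|f(p)-f(p')\|$ has a positive lower bound. So $w=w_\delta\circ f^{-1}$ is $\frac18$-Lipschitz on $f(W)$ for small $\delta$. In particular, the immersion $f+w_\delta$ is injective.

Let $Z=f(A)$ have reach at least $R$. Suppose that $x=\sum\lambda_i(z_i+w(z_i))$, with $z_i\in Z$, is a critical point written in terms of its nearest points. Its value $r$ is small by Lemma 2. We have $\|z_i-z_j\|\le\frac87\cdot2r\le3r$.

Put $b=\sum\lambda_iz_i$ and take $z\in P_Z(b)$. By (3), $\|z-b\|\le9r^2/R\le r/4$, and hence $\|z-z_i\|\le4r$. Therefore
$$r\le\|z+w(z)-x\|\le r/4+r/2,$$
a contradiction. □

**Lemma 4.** *If $A$ unfolds in $\mathbb R^N$, then there is a smooth isometric embedding $f:W\to\mathbb R^{N'}$ with $f(A)$ noncritical and $N'\le N+16m^2$.*

**Proof of Lemma 4.** Nash's theorem [14] states that a smooth closed Riemannian $m$-manifold has a smooth isometric embedding in $\mathbb R^q$, where $q=m(3m+11)/2$. It applies to any smooth metric on $W$, since such a metric extends to a sphere.

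Let $\hat f:U\to\mathbb R^N$ be an unfolding of $A$. Choose $\chi_1,\chi_2\in C_c^\infty(U)$ with $\chi_1=1$ near $A$ and $\chi_2=1$ near $\operatorname{supp}\chi_1$. The map
$$p\mapsto\big(\chi_2(p)\hat f(p),\ (1-\chi_1(p))p,\ 1-\chi_1(p)\big)$$
embeds $W$ in $\mathbb R^{N+m+1}$ and equals $(\hat f,0,0)$ on $A$. After scaling, we obtain an embedding $f_0$ with $f_0(A)$ noncritical and $c^2e\le f_0^*e\le e/2$ for some $c\in(0,1)$.

Put $\varepsilon=c/64$ and apply Nash's theorem to $(1-\varepsilon^2)e-f_0^*e$. Replace each coordinate function of the resulting map by $k$ copies divided by $\sqrt k$. For large $k$ this gives
$$(1-\varepsilon^2)e-f_0^*e=\sum_{j=1}^Jd\varphi_j^2,\qquad\|d\varphi_j\|\le\varepsilon.$$

We add these terms one at a time by Nash's twists [13]. The normal bundle of $f_{j-1}$ over the ball $W$ is trivial and has rank at least two. Choose orthonormal normal fields $\nu_1,\nu_2$, and put
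$$f_j=f_{j-1}+\delta_j\big(\nu_1\cos(\varphi_j/\delta_j)+\nu_2\sin(\varphi_j/\delta_j)\big).$$
Then $f_j^*e=f_{j-1}^*e+d\varphi_j^2+O(\delta_j)$. Take $\delta_j$ so small that the error is at most $\varepsilon^2/(2J)$ and $\|d(f_j-f_{j-1})\|\le2\varepsilon$. Every induced metric is then at least $(c/2)^2e$, and $2\varepsilon=(c/2)/16$. By Lemma 3, for $\delta_j$ smaller still, $f_j$ is an embedding with $f_j(A)$ noncritical.

The remaining metric $e-f_J^*e$ lies between $\frac12\varepsilon^2e$ and $\frac32\varepsilon^2e$. Write it as $w^*e$ with $w:W\to\mathbb R^q$. The map
$$\Gamma_\delta(y)=\big(\delta\sin(y_i/\delta),\ \delta\cos(y_i/\delta)\big)_i\tag{4}$$
is an isometric immersion of $\mathbb R^q$ with constant norm $\delta\sqrt q$. Hence $f=(f_J,\Gamma_\delta\circ w)$ is isometric. Lemma 3, applied to $(f_J,0)$, shows that $f(A)$ is noncritical for small $\delta$. The dimension has increased by $m+1+2q\le16m^2$. □

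Contractibility enters in the next lemma.

**Lemma 5.** *Let $n\ge6$, and let $A\subset\mathbb R^{n-3}\times\{0\}\subset\mathbb R^n$ be compact and contractible with reach at least $1$. Then $M=\{d_A\le1/4\}$ unfolds in $\mathbb R^n$.*

**Proof of Lemma 5.** Both $M$ and its interior deformation retract to $A$ along normal segments, so they are contractible. These segments also identify $(\operatorname{int}M)\setminus A$ with $\partial M\times(0,1/4)$. By general position, paths and discs in $\operatorname{int}M$ can be moved off the subspace $\mathbb R^{n-3}$. Thus $\partial M$ is connected and simply connected.

The function $d_A$ is $C^{1,1}$ near the shell $\{1/16\le d_A\le1/2\}$. Mollify it to get a smooth $\tilde d$ with $|\tilde d-d_A|<1/32$ everywhere and $\|\nabla\tilde d-\nabla d_A\|<1/2$ on the shell. Put $\tilde M=\{\tilde d\le3/8\}$.

The flow of $\nabla\tilde d/\|\nabla\tilde d\|^2$ gives smooth collar coordinates $(y,t)\in\partial\tilde M\times[1/8,3/8]$, with $t=\tilde d$. Each flow line crosses $\partial M$ once, transversally. So within the collar, $M$ is given by $t\le\varphi(y)$ for a $C^{1,1}$ function $\varphi$. In particular, $\tilde M$ is homeomorphic to $M$.

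A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball ([12], Section 9, Proposition A). Fix a diffeomorphism $\tilde M\to B^n$, and let $\theta$ be its boundary map. By uniqueness of collars [16], for every small $\varepsilon>0$ there is such a diffeomorphism sending $(y,t)$ to $(1+\varepsilon(t-3/8))\theta(y)$.

The image of $M$ is then a star-shaped body with radial function $1+\varepsilon\psi$, where $\psi\in C^{1,1}$ does not depend on $\varepsilon$. Its squared gauge differs from $\|x\|^2$ by a function whose gradient is $O(\varepsilon)$-Lipschitz. So the body is convex for small $\varepsilon$, and hence noncritical and of positive reach. □

**Lemma 6.** *Under the hypotheses of Lemma 5, the set $A\times\frac14B^n$ unfolds in $\mathbb R^{2n}$.*

**Proof of Lemma 6.** Let $f$ unfold $M$. For $\eta>0$, the set
$$Z_\eta=\{(f(a+v),\eta a)\mid a\in A,\ \|v\|\le1/4\}$$
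is a smooth copy of $A\times\frac14B^n$. It tends to $f(M)\times\{0\}$ as $\eta\downarrow0$, so its critical values tend to zero by Lemma 2. Constants below do not depend on $\eta$.

Suppose that
$$(y,\eta\bar a)=\sum\lambda_i(f(x_i),\eta a_i),\qquad x_i=a_i+v_i,$$
is a critical point with value $r$, written in terms of its nearest points. Let $\bar x,\bar a,\bar v$ be the weighted means of the three families, and let $V_x,V_a,V_v$ be their mean squared deviations. Since $f$ is smooth near $M$ and bi-Lipschitz on $M$,
$$V_x\le Cr^2,\qquad\|f(\bar x)-y\|\le Cr^2,\qquad\eta^2V_a\le r^2.$$
Also $\|\bar v\|^2\le\frac1{16}-V_v$, which implies $\|\bar v\|\le\frac14-2V_v$.

Take $a\in P_A(\bar a)$. By (3), $\|a-\bar a\|\le V_a\le2V_v+2V_x$. Hence
$$\|\bar x-a\|\le\|\bar v\|+\|\bar a-a\|\le\tfrac14+2V_x.$$
So there is $x'$ with $\|x'-a\|\le1/4$ and $\|x'-\bar x\|\le2V_x$. The point $(f(x'),\eta a)$ belongs to $Z_\eta$. Therefore
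$$r\le Cr^2+\eta V_a\le Cr^2+r\sqrt{V_a}\le Cr^2+r\big(\sqrt{V_v}+\sqrt{V_x}\big)\le C'r^2+r/4.$$
This is impossible for small $r>0$. □

To remove an interval factor, we replace it by a rapidly oscillating graph. The sheets of such a graph are close together and almost parallel, so Lemma 3 does not apply. The following estimate takes its place. It is the reason for making the embeddings isometric.

**Lemma 7.** *Let $A\subset\mathbb R^m$ be compact with positive reach. Let $f$ be a smooth isometric embedding of a closed ball $W\subset\mathbb R^{m+1}$ that contains $A\times[-2,2]$ in its interior. There is $c>0$ with the following property. If $u:\mathbb R^m\to[-1,1]$ is smooth and $\|\nabla u\|\le L$, where $L\ge1$, then every critical value of*
$$Z_u=\{f(a,u(a))\mid a\in A\}$$
*is at least $cL^{-1/3}$.*

**Proof of Lemma 7.** Let $Y=f(A\times[-2,2])$ have reach at least $R$. Let $x=\sum\lambda_iz_i$ be a critical point of $Z_u$ with value $r$. Its nearest points are $z_i=f(p_i)$, where $p_i=(a_i,u(a_i))$. We may assume that $r\le R/8$.

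By Lemma 1, the set $\Omega=\{y\in Y\mid\|y-x\|<r\}$ is connected. It does not meet $Z_u$, so $t-u(a)$ has constant sign on $f^{-1}(\Omega)$. Reversing $t$ if necessary, assume that this sign is positive. Put
$$\Phi(p)=\tfrac12\|f(p)-x\|^2,\qquad X=\partial_tf.$$

Take $y\in P_Y(x)$. By (3), $\|y-x\|\le r^2/R\le r/8$. By (1), $y-z_i$ lies within $2r^2/R\le r/4$ of $T_Y(z_i)$. So there is a vector $(v,s)$ tangent to $A\times[-2,2]$ at $p_i$ with
$$\|df_{p_i}(v,s)-(x-z_i)\|\le r/2.$$
It follows that $\|(v,s)\|\le2r$ and $d\Phi_{p_i}(v,s)\le-r^2/2$.

A sequence in $A\times[-2,2]$ approaching $p_i$ in the direction $(v,s)$ eventually lies in $f^{-1}(\Omega)$. Hence
$$0\le s-du(v)\le4Lr.$$
Moreover, $a_i$ minimizes $\Phi(a,u(a))$ on $A$, and $v\in T_A(a_i)$. Thus $d\Phi_{p_i}(v,du(v))\ge0$. Subtracting gives $(s-du(v))\,\partial_t\Phi(p_i)\le-r^2/2$, and so
$$\langle z_i-x,X(p_i)\rangle=\partial_t\Phi(p_i)\le-\frac r{8L}\quad\text{for every }i.\tag{5}$$

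On the other hand, let $p\pm h\in W$. Taylor expansion at $p$ gives
$$f(p+h)-f(p-h)=2df_ph+O(\|h\|^3),$$
and the same formula holds for $X$. Since $f$ is isometric,
$$\langle df_ph,dX_ph\rangle=\tfrac12\partial_t\|df_ph\|^2=0.$$
Consequently,
$$|\langle f(p')-f(p''),X(p')-X(p'')\rangle|\le C\|p'-p''\|^4,\quad\forall p',p''\in W.$$
As $f$ is bi-Lipschitz and $\|z_i-z_j\|\le2r$, we obtain
$$\Big|\sum_i\lambda_i\langle z_i-x,X(p_i)\rangle\Big|=\frac12\Big|\sum_{i,j}\lambda_i\lambda_j\langle z_i-z_j,X(p_i)-X(p_j)\rangle\Big|\le C'r^4,\tag{6}$$
where $C'>0$ depends only on $f$. By (5) and (6), $r^3\ge1/(8C'L)$. □

**Lemma 8.** *Let $A\subset\mathbb R^m$ be compact and connected, with positive reach and more than one point. Let $h:A\to[0,1]$ be Hölder continuous with exponent $1/2$. If*
$$E=\{(a,t)\mid a\in A,\ |t|\le h(a)\}$$
*unfolds in $\mathbb R^N$, then $A$ unfolds in $\mathbb R^{N+16(m+1)^2}$.*

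**Proof of Lemma 8.** Take a closed ball containing $A\times[-2,2]$ in its interior. Lemma 4 gives an isometric embedding $f$ of this ball with $f(E)$ noncritical.

Fix a smooth radial function $\psi:\mathbb R^m\to[-1,1]$ that is supported in $\{\|x\|<1/2\}$ and takes both values $\pm1$. For $0<\delta<\min\{1,\operatorname{diam}A\}$, choose a maximal $\delta$-separated set $\{a_j\}\subset A$, and put
$$u_\delta(a)=\sum_jh(a_j)\,\psi\big((a-a_j)/\delta\big).$$
The summands have disjoint supports. Hence $|u_\delta|\le1$ and $\|\nabla u_\delta\|\le C/\delta$.

Since $A$ is connected, $\|a-a_j\|$ takes every value in $[0,\delta/2]$ on $A$. So $u_\delta$ takes every value in $[-h(a_j),h(a_j)]$ at points of $A$ within $\delta/2$ of $a_j$. Every point of $A$ is within $\delta$ of some $a_j$. By Hölder continuity, the graph of $u_\delta|_A$ is therefore within Hausdorff distance $C\delta^{1/2}$ of $E$.

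For small $\delta$, Lemmas 2 and 7 show that every critical value $r$ of $Z_{u_\delta}$ satisfies
$$c'\delta^{1/3}\le r\le C'\delta^{1/2},$$
with positive constants independent of $\delta$. No such $r$ exists when $\delta$ is small. Thus $a\mapsto f(a,u_\delta(a))$ unfolds $A$. □

**Proof of Theorem 4.** The case of a point is trivial. Otherwise put $n=\max\{m+3,6\}$. Regard $A$ as a subset of $\mathbb R^n$, and temporarily scale it to have reach at least $1$.

By Lemma 6, $A\times\frac14B^n$ unfolds in $\mathbb R^{2n}$. For $k=n,n-1,\dots,1$, apply Lemma 8 with base $A\times\frac14B^{k-1}$ and
$$h(a,v)=\big(\tfrac1{16}-\|v\|^2\big)^{1/2}.$$
Here $E=A\times\frac14B^k$. Each step adds $O(n^2)$ dimensions, so $A$ unfolds in dimension $O(m^3)$.

Undo the scaling and restrict the embedding to $\mathbb R^m$. Lemma 4 now gives an isometric embedding $f$ of a ball $W\supset A$, in dimension $O(m^3)$, with $f(A)$ noncritical.

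Finally, compose $f$ with the map $\Gamma_\varrho$ of (4), for large $\varrho$. The composition is isometric, and its image lies on a sphere centered at the origin. After a translation and a permutation of coordinates, it tends to $(f,0)$ in $C^1(W)$ as $\varrho\to\infty$. By Lemma 3, for large $\varrho$ it is an embedding that maps $A$ to a noncritical set. □

## 4. Classification and Finite Convergence

We can now answer the question of Section 1.

**Theorem 5.** *For a nonempty compact set $A\subset\mathbb R^m$, the following are equivalent.*

(i) *$A$ is contractible and has positive reach.*

(ii) *Some smooth copy of $A$ is the globally augmented weak sharp solution set of a problem $VIP(F,S)$ with $S$ compact and convex and $F$ Lipschitz.*

(iii) *Some isometric copy $Z\subset\mathbb R^N$ of $A$, with $N\le C_0m^3$, lies on a sphere centered at the origin and is the globally augmented weak sharp solution set of $VIP(-\mathrm{id},\operatorname{conv}Z)$.*

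**Proof of Theorem 5.** Theorems 3 and 4 show that (i) implies (iii), and (iii) is a special case of (ii). If (ii) holds, the copy is contractible and has positive reach by Theorems 1 and 2. Both properties pass back to $A$. □

**Corollary 1.** *Every compact contractible smooth Riemannian manifold with boundary has a smooth isometric embedding in a Euclidean space whose image $Z$ is noncritical and is the set of points of maximal norm in $S=\operatorname{conv}Z$. For every $\tau>0$ and $x^0\in S$, the gradient projection sequence*
$$x^{k+1}=P_S\big((1+\tau)x^k\big)$$
*converges finitely to $Z$.*

**Proof of Corollary 1.** Embed the manifold isometrically by [14] and apply Theorem 5(iii). This gives the first assertion.

Put $\Delta^k=x^{k+1}-x^k$. The projection inequality gives $\tau\langle x^k,\Delta^k\rangle\ge\|\Delta^k\|^2$. Hence $\|x^{k+1}\|^2-\|x^k\|^2\ge\|\Delta^k\|^2$, and $\Delta^k\to0$.

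The vector $\tau x^{k+1}-(1+\tau)\Delta^k$ is normal to $S$ at $x^{k+1}$. For $z\in P_Z(x^{k+1})$, inequality (2) therefore gives
$$\alpha\|z-x^{k+1}\|\le\langle x^{k+1},z-x^{k+1}\rangle\le\frac{1+\tau}\tau\|\Delta^k\|\,\|z-x^{k+1}\|.$$
So $x^{k+1}\in Z$ for all large $k$. □

We finish by comparing with weak sharpness. Definition 2 in [5], the weaker of the two versions given there, requires
$$-F(\bar x)\in\operatorname{int}\bigcap_{z\in\bar S}\big[T_S(z)\cap\hat N_{\bar S}(z)\big]^\circ\tag{7}$$
for every $\bar x\in\bar S$.

**Theorem 6.** *Let $S$ be closed and convex, and let $F$ be arbitrary. Suppose that $\bar S$ is a compact contractible smooth submanifold with boundary, of dimension at least three. If (7) holds at some $\bar x\in\bar S$, then the boundary of the manifold $\bar S$ is simply connected.*

**Proof of Theorem 6.** Write $M=\bar S$. By (7), there is $\alpha>0$ with $\langle F(\bar x),x-z\rangle\ge\alpha\|x-z\|$ for all $x\in S$ and $z\in P_M(x)$. Put
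$$\varphi(x)=\langle F(\bar x),x-\bar x\rangle+\varepsilon\|x-\bar x\|^2,\qquad\varepsilon=\frac{\alpha}{2\operatorname{diam}M}.$$
This function is convex, and $\varphi(x)\ge\varepsilon\|x-\bar x\|^2$ on $S$. Also, $\varphi(z)\le\varphi(x)$ whenever $x\in\operatorname{conv}M$ and $z\in P_M(x)$.

Let $y\in M\setminus\{\bar x\}$ and $z_t\in P_M(y+t(\bar x-y))$. Then $\varphi(z_t)\le(1-t)\varphi(y)$ and $\|z_t-y\|\le2t\|\bar x-y\|$. Passing to a limit gives $v\in T_M(y)$ with $d\varphi_y(v)<0$. If $y\in\partial M$, a small perturbation makes $v$ point strictly inward.

Attach an open collar to form $M^+=M\cup(\partial M\times[0,\infty))$. Take a closed coordinate disc $D\subset M^+$ centered at $\bar x$, and $c>0$ with $M\cap\{\varphi\le c\}\subset D$. A partition of unity gives a smooth vector field $X$ on $M$ that points inward on $\partial M$ and has $d\varphi(X)<0$ on $\{\varphi\ge c\}$. Extend it to a compactly supported field on $M^+$.

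For large $t$, the flow $\Psi_t$ of $X$ maps $M$ into $D$. Thus $M\subset D':=\Psi_{-t}(D)$. The manifold $M^+$ is simply connected and has dimension at least three, so $M^+\setminus D'$ is simply connected. For large $s$,
$$\partial M\times\{s\}\subset M^+\setminus D'\subset\partial M\times(0,\infty).$$
The composite inclusion is a homotopy equivalence that factors through a simply connected space. Hence $\partial M$ is simply connected. □

Mazur [17] constructed a compact contractible smooth four-manifold whose boundary is not simply connected. Theorems 5 and 6 give the following.

**Corollary 2.** *Mazur's manifold is diffeomorphic to the globally augmented weak sharp solution set of $VIP(-\mathrm{id},S)$ for some compact convex set $S$. No smooth submanifold diffeomorphic to it is a weakly sharp solution set, in the sense of (7), for any mapping on a closed convex set.*

## 5. Conclusions

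For Lipschitz problems on compact convex sets, contractibility and positive reach characterize, up to smooth embedding, the solution sets that are augmented weak sharp relative to every feasible sequence. All of these sets arise from maximizing the Euclidean norm. Some of them cannot be weakly sharp in any smooth embedding.

Two questions are not settled here. We do not know the smallest possible dimension in Theorem 4. We also do not classify the solution sets for non-Lipschitz mappings, because our construction requires positive reach. In particular, it does not cover arbitrary contractible polyhedra.

## References

1. Burke, J.V.; Ferris, M.C. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.* **1993**, *31*, 1340–1359.
2. Marcotte, P.; Zhu, D. Weak sharp solutions of variational inequalities. *SIAM J. Optim.* **1998**, *9*, 179–189.
3. Xiu, N.H.; Zhang, J.Z. On finite convergence of proximal point algorithms for variational inequalities. *J. Math. Anal. Appl.* **2005**, *312*, 148–158.
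4. Al-Homidan, S.; Ansari, Q.H.; Nguyen, L.V. Finite convergence analysis and weak sharp solutions for variational inequalities. *arXiv* **2017**, arXiv:1705.03271.
5. Zhao, W.; Wang, R.; Zhang, H. Finite convergence for feasible solution sequence of variational inequality problems. *Math. Comput. Appl.* **2017**, *22*, 36.
6. Boumal, N.; Criscitiello, C.; Rebjock, Q. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. *arXiv* **2026**, arXiv:2604.07972.
7. Grove, K. Critical point theory for distance functions. *Proc. Sympos. Pure Math.* **1993**, *54*, Part 3, 357–385.
8. Chazal, F.; Lieutier, A. The "λ-medial axis". *Graph. Models* **2005**, *67*, 304–331.
9. Chazal, F.; Cohen-Steiner, D.; Lieutier, A. A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.* **2009**, *41*, 461–479.
10. Attali, D.; Lieutier, A.; Salinas, D. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. *Comput. Geom.* **2013**, *46*, 448–465.
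11. Arnal, C.; Cohen-Steiner, D.; Divol, V. Critical points of the distance function to a generic submanifold. *arXiv* **2023**, arXiv:2312.13147.
12. Milnor, J. *Lectures on the h-Cobordism Theorem*; Princeton University Press: Princeton, NJ, USA, 1965.
13. Nash, J. $C^1$ isometric imbeddings. *Ann. Math.* **1954**, *60*, 383–396.
14. Nash, J. The imbedding problem for Riemannian manifolds. *Ann. Math.* **1956**, *63*, 20–63.
15. Federer, H. Curvature measures. *Trans. Am. Math. Soc.* **1959**, *93*, 418–491.
16. Hirsch, M.W. *Differential Topology*; Springer: New York, NY, USA, 1976.
17. Mazur, B. A note on some contractible 4-manifolds. *Ann. Math.* **1961**, *73*, 221–228.
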